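# Sharp Asymptotic Limits of One-Sample Rényi-Private Algorithms for Decentralized Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study decentralized empirical risk minimization with convex Lipschitz losses and a strongly convex regularizer. As in the private dual averaging method of Liu, Johansson and Shi (2022), each node reads one of its $q$ records per iteration and keeps no secret between iterations. For such algorithms we determine the minimax squared distance to the optimum, including its constant. Privacy is measured by Rényi divergences with a budget $\rho$ that tends slowly to zero, and the number of iterations is $T=\Theta(\rho q^2)$. The network is fixed, and the limit is taken first in $q$ and then in the dimension. In this regime: *i*) the best effective noise level is given by an explicit one-dimensional formula; *ii*) it is attained on every connected network by a soft-threshold randomizer; *iii*) one-sample algorithms match the best unrestricted protocol with a public transcript if and only if $\lim T/(\rho q^2)\ge 1/\pi$. This is also the exact range in which the noise level proposed by Liu et al. is attainable, although their Gaussian perturbation does not attain it.

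*Keywords:* Differential privacy, distributed optimization, convex optimization, minimax lower bounds, subsampling.

## 1. INTRODUCTION

A common way to train a model privately over a network is to let each node sample one record, perturb its subgradient, and send the result to its neighbors. Such a method is cheap per iteration and has no internal state to protect. Its accuracy is governed by the amount of noise that privacy requires.

Liu et al. (2022) proposed a decentralized dual averaging (DDA) method of this kind. For $n$ nodes with $q$ records each, $L$-Lipschitz losses on $\mathbb R^m$ and $T$ iterations, they prescribe Gaussian noise of variance
$$\sigma_0^2=\frac{12L^2T\log(1/\delta)}{q^2\epsilon^2}\tag{1}$$
to obtain $(\epsilon,\delta)$-differential privacy (DP). With a $\mu$-strongly convex regularizer, they derive a squared error of $\mathcal O(mL^2\log(1/\delta)/(\mu^2q^2\epsilon^2))$. Formula (1) says that $T$ one-sample releases can be as accurate as one release of the whole local average at the same privacy cost. However, its proof assigns sensitivity $2L/q$ to a subgradient whose sensitivity is $2L$, and the resulting guarantee is false as stated (Section 4). A later version uses amplification by subsampling and adds a hypothesis $T\gtrsim q^2\epsilon^2$ (Liu et al., 2023).

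The known limits on such methods concern either orders of magnitude or Gaussian noise. Bassily et al. (2014) found the optimal order of the error in the centralized setting. Lowy and Razaviyayn (2023) did so, up to logarithms, for a class of federated protocols. Menart and Nikolov (2025) proved order-wise lower bounds on the number of gradient queries, assuming that every response is private for its own minibatch and that there are at most about $m$ distinct query points. The privacy cost of subsampled Gaussian noise is analyzed by Bu et al. (2020), Räisä et al. (2024) and Ertan and van Dijk (2026). An exactly optimal randomizer is known for unbiased, non-interactive mean estimation under local DP (Asi et al., 2022), where sampling gives no amplification. These results leave a basic question open. *What is the least noise that any one-sample algorithm can have, and when does it equal (1)?*

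In this work, we answer this question for the Rényi accounting used by Liu et al. (2022), with $q\to\infty$ followed by $m\to\infty$. Let $s^2=\lim\sigma_0^2/L^2\in(0,\infty)$. The minimax error is asymptotic to $mL^2\Gamma(s)^2/(\mu^2nT)$, where
$$\frac1{\Gamma(s)}=\min_{\tau\ge0}\Big\{\tau+\frac{\kappa(\tau)}s\Big\},\qquad \kappa(\tau)^2=\mathbb E(|Z|-\tau)_+^2,\quad Z\sim\mathcal N(0,1).\tag{2}$$
We have $\Gamma(s)=s$ exactly when $s^2\ge2/\pi$. The lower bound allows adaptive sampling, repeated reading of records, arbitrary messages and biased outputs. The upper bound covers non-smooth losses and regularizers. We are not aware of an earlier sharp constant or threshold for this class of algorithms.

Section 2 describes the model. Section 3 presents the two bounds and their consequences, and Section 4 compares them with Gaussian perturbation. The longer proofs are in the appendices.

## 2. PRELIMINARIES

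### 2.1 Basic Setup

A connected undirected network has $n$ nodes, and node $i$ holds records $\xi_i^{(1)},\dots,\xi_i^{(q)}$. The nodes seek the minimizer $x^*$ of
$$f(x)+h(x),\qquad f(x)=\frac1{nq}\sum_{i=1}^n\sum_{j=1}^q l_i(x,\xi_i^{(j)}).\tag{3}$$

*Assumption 1.* Each $l_i(\cdot,\xi)$ is convex and $L$-Lipschitz on $\mathbb R^m$. The public regularizer $h$ is proper, closed and $\mu$-strongly convex, with $\mu>0$.

The *transcript* is the list of all messages. Node $i$ outputs a function $\hat x_i$ of the transcript, and the utility loss is
$$\mathrm{err}=\frac1n\sum_{i=1}^n\mathbb E\|\hat x_i-x^*\|^2 .$$

### 2.2 One-Sample Algorithms

*Definition 1.* A *protocol* runs for finitely many rounds. In each round, every node sends a message that depends on the earlier messages, its own records and its own independent randomness.

A protocol is a *one-sample algorithm* with $T$ iterations if it has $T$ rounds and, in each of them, every node acts as follows using fresh randomness:

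1. It secretly draws an index $j$ from a distribution determined by the earlier messages.
2. It draws its message from a distribution determined by the earlier messages, by $j$, and by its $j$-th record.

Private DDA and single-sample noisy SGD are one-sample algorithms. The absence of secret state resembles pan-privacy against continual intrusion (Amin et al., 2020), except that the sampled index stays hidden. Our lower bound lets each node see all earlier messages. Our algorithm uses only the edges of the network.

### 2.3 Differential Privacy

Two datasets are *neighbors* if they differ in one record. Let $\mathrm D_\alpha$ denote the Rényi divergence of order $\alpha$.

*Definition 2.* (Mironov, 2017; Bun et al., 2018). A protocol is *$(\rho,\omega)$-private* if its transcript laws $P,P'$ on any two neighboring datasets satisfy $\mathrm D_\alpha(P'\|P)\le\alpha\rho$ for all $\alpha\in(1,\omega]$.

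This is the property that Appendix A of Liu et al. (2022) sets out to prove, with
$$\rho=\frac{\epsilon^2}{6\log(1/\delta)},\qquad\omega=1+\frac{3\log(1/\delta)}\epsilon.\tag{4}$$
It implies $(\epsilon,\delta)$-DP for $\epsilon\le1$ and $\delta\le1/3$. Under (4), formula (1) reads $\sigma_0^2/L^2=2T/(\rho q^2)$.

*Assumption 2.* (Regime). The network, $m$, $L$ and $\mu$ are fixed. As $q\to\infty$,
$$\rho\to0,\qquad\rho q\to\infty,\qquad\rho^{-1/2}\le\omega=o(q),\qquad\frac{2T}{\rho q^2}\to s^2\in(0,\infty).$$

The conditions on $\rho$ and $\omega$ hold for (4) when $\epsilon$ is fixed and $\delta$ is an inverse polynomial in $q$.

## 3. OPTIMAL ONE-SAMPLE ALGORITHMS

### 3.1 The Optimal Noise Level

*Lemma 1.* Let $\tau_*$ be a minimizer in (2), and define
$$\varphi_*(z)=\frac{\operatorname{sign}(z)\,(|z|-\tau_*)_+}{s\,\kappa(\tau_*)}.$$
Then
$$\mathbb E|\varphi_*(Z)|\le1,\qquad\mathbb E\varphi_*(Z)^2=s^{-2},\qquad\mathbb E[Z\varphi_*(Z)]=1/\Gamma(s).\tag{5}$$
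Moreover, $\Gamma(s)\ge s$, with equality if and only if $s^2\ge2/\pi$. As $s\to0$, $\Gamma(s)^2\sim1/(4\log(1/s))$.

**Proof.** The function $\kappa$ is convex, with $\kappa(0)=1$ and $\kappa'(\tau)=-\mathbb E(|Z|-\tau)_+/\kappa(\tau)$. The derivative of the objective at $\tau_*$ is therefore $1-\mathbb E|\varphi_*|$. It is nonnegative, and it vanishes if $\tau_*>0$. Hence
$$\mathbb E[Z\varphi_*]=\tau_*\mathbb E|\varphi_*|+\kappa(\tau_*)/s=1/\Gamma(s),$$
which gives (5). The objective equals $1/s$ at zero, where its derivative is $1-\sqrt{2/\pi}/s$. This gives the threshold. The last claim follows from $\log\kappa(\tau)\sim-\tau^2/4$. ∎

The first two conditions in (5) reflect the two resources. The $L^1$ condition comes from reading one record per iteration, and the $L^2$ condition comes from privacy.

### 3.2 Lower Bound

Let $Z_m$ be a coordinate of a uniform point on the sphere of radius $\sqrt m$ in $\mathbb R^m$. Put $\kappa_m(\tau)^2=\mathbb E(|Z_m|-\tau)_+^2$.

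*Theorem 1.* (Lower Bound). Suppose Assumption 2 holds. For each $q$ there is a family of problems with linear $L$-Lipschitz losses and $h(x)=\mu\|x\|^2/2$ on which the worst-case error satisfies the following.

i) For $(\rho,\omega)$-private one-sample algorithms and every $\tau\ge0$,
$$\liminf_{q\to\infty}\frac{\mu^2nT}{mL^2}\,\mathrm{err}\ \ge\ \Big(\tau+\frac{\kappa_m(\tau)}s\Big)^{-2}.$$

ii) For arbitrary $(\rho,\omega)$-private protocols,
$$\mathrm{err}\ge(1-o(1))\frac{2mL^2}{\mu^2n\rho q^2}.$$

The proof is in Appendix A. It starts from a correlation identity of the fingerprinting type (Dwork et al., 2015) and the Cauchy–Schwarz step of the Hammersley–Chapman–Robbins bound. The main new step is a sharp $\ell_1$ bound on how much one iteration can move the likelihood ratios of all $q$ records together.

### 3.3 A Matching Algorithm

We first estimate an average at one node. Suppose that reading record $j$ produces a fresh random vector $y$ in the unit ball, with a law determined by that record. Let $\bar y=\mathbb Ey$ and $\Sigma=\mathbb E\,yy^\top$ when $j$ is uniform.

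Fix $\gamma\in(0,1)$ and integers $k<m$ and $B$. Clip $\varphi_*$ to a large symmetric interval. This gives a bounded odd function $\varphi$ with
$$\mathbb E|\varphi|\le1,\qquad\mathbb E\varphi^2\le s^{-2},\qquad a:=\mathbb E[Z\varphi(Z)]\ge(1-\gamma)/\Gamma(s).$$
Define $H=2\varphi_+-\mathbb E|\varphi|$. For $0<\|z\|\le1$ and $g\in\mathbb R^m$, let
$$H_z(g)=\|z\|\,H\big(\langle z,g\rangle/\|z\|\big),\qquad H_0=0.$$
Since $\mathbb EH(Z)=0$ and $H\ge-1$, the function $1+(1-\gamma)H_z$ is a probability density with respect to $\mathcal N(0,I)$.

A *sign report* of $w\in[-1,1]$ is a random sign with mean $w/2$. Twice the report is an unbiased estimate of $w$ with variance at most 4.

**Algorithm 1** Private averaging at one node. Each message uses a fresh uniform index and a fresh $y$.

1. *Pilot.* Send $4m^2k^2$ sign reports of each entry of $yy^\top$. Average, double and symmetrize them to obtain $\hat\Sigma$. Let $e_1,\dots,e_k$ be top orthonormal eigenvectors of $\hat\Sigma$, and let $\Pi$ project onto their span.
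2. *Principal part.* Send $\lceil\gamma B/k\rceil$ sign reports of each $\langle e_b,y\rangle$, $b\le k$. These give an estimate of $\Pi\bar y$.
3. *Residual.* Send $B$ vectors $g$, each drawn from the density $1+(1-\gamma)H_z$ with $z=(I-\Pi)y$.
4. Return the estimate of step 2 plus the mean of the vectors $g/((1-\gamma)a)$.

The residual messages of any one record are far from Gaussian, and they are hidden by the messages of the other records. This works when the residuals are spread over many directions, which the pilot ensures. Hiding among other messages is the "privacy blanket" idea of Balle et al. (2019). The direction-tilted density is related to the randomizers in Asi et al. (2022). Splitting gradients into a principal part and a residual appears in Yu et al. (2021).

*Lemma 2.* (Averaging). For all $s>0$ and $\eta\in(0,1)$ there are $\gamma$, $\varphi$, $k$ and $m_0$ such that, for $m\ge m_0$ and all sufficiently large $B$, Algorithm 1 has these properties.

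i) It uses at most $(1+\eta)B$ iterations.

ii) Its output is unbiased for $\bar y$, with mean squared error at most $(1+\eta)m\Gamma(s)^2/B$.

iii) If $\omega=o(q)$ and $q$ is large, its messages satisfy $\mathrm D_\alpha\le2(1+\eta)\alpha B/(s^2q^2)$ for all neighboring datasets and all $\alpha\in(1,\omega]$.

The parameters and the required size of $q$ do not depend on the laws of the vectors $y$.

The proof is in Appendix B. Algorithm 1 spends many iterations at one query point. We therefore need an optimizer that uses few query points and loses no constant factor in the variance. We adapt accelerated randomized smoothing (Duchi et al., 2012) for this purpose.

Fix $c\in(0,1/4)$, and let
$$f_r(x)=\mathbb Ef(x+\varrho_r\zeta),\qquad\zeta\sim\mathcal N(0,I),\qquad\varrho_r=\frac L{c\mu r^2}.$$
Start from $x_0=y_0=\operatorname{argmin}h$. For $r=1,\dots,R$, set $\beta_r=2/(r+1)$ and
$$\begin{aligned}p_r&=(1-\beta_r)y_{r-1}+\beta_rx_{r-1},\\x_r&=\operatorname*{argmin}_x\Big\{\langle G_r,x\rangle+h(x)+\frac{\mu(r-1)}2\|x-x_{r-1}\|^2\Big\},\\y_r&=(1-\beta_r)y_{r-1}+\beta_rx_r.\end{aligned}\tag{6}$$

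*Lemma 3.* (Optimization). Suppose Assumption 1 holds and, given the past, $G_r$ is unbiased for $\nabla f_r(p_r)$ with mean squared error at most $v$. Then
$$\mathbb E\|x_R-x^*\|^2\le\frac{e^{7c}}{\mu^2}\Big(\frac v{(1-4c)R}+\frac{3L^2\sqrt m\,(1+\log R)}{cR^2}\Big).$$

The proof is in Appendix C.

*Theorem 2.* (Upper Bound). For all $s,\eta>0$ there is $m_0$ with the following property. If $m\ge m_0$ and Assumption 2 holds, there is a one-sample algorithm on the given network that is $(\rho,\omega)$-private for all large $q$. Uniformly over problems satisfying Assumption 1, it has
$$\limsup_{q\to\infty}\frac{\mu^2nT}{mL^2}\,\mathrm{err}\le(1+\eta)\Gamma(s)^2.$$

**Proof.** Apply Lemma 2 with a small $\eta'$, and fix a sufficiently large $B\ge n/\eta'$. Run (6) for $R=\lfloor T/((1+2\eta')B)\rfloor$ stages.

In stage $r$, each node runs Algorithm 1. Its vector $y$ is $1/L$ times a subgradient of the sampled loss at $p_r+\varrho_r\zeta$, with a fresh $\zeta$. The nodes then flood their estimates through the network, which takes fewer than $n$ iterations. Each node sets $G_r$ to $L$ times the average of the estimates, and finally outputs $x_R$. The stages fit into $T$ iterations, and everything retained is a function of the messages.

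Changing one record affects the conditional message laws of one node only. Rényi divergences of a fixed order add under adaptive composition (Mironov, 2017). By Lemma 2, the transcript therefore has
$$\mathrm D_\alpha\le\frac{1+\eta'}{1+2\eta'}\cdot\frac{2\alpha T}{s^2q^2}\le\alpha\rho$$
for large $q$.

The local estimates are conditionally independent, so Lemma 3 applies with $v=(1+\eta')mL^2\Gamma(s)^2/(nB)$. Since $B$ is fixed and $T\to\infty$, its second term is $o(1/T)$. The limit superior is thus at most
$$\frac{e^{7c}(1+\eta')(1+2\eta')}{1-4c}\,\Gamma(s)^2.$$
Taking $c$ and $\eta'$ small completes the proof. ∎

### 3.4 Privacy-Utility Tradeoff

Let $\mathcal E$ be the minimax error of $(\rho,\omega)$-private one-sample algorithms over the problems in Assumption 1.

*Corollary 1.* (Exact Constant). Under Assumption 2, on every connected network,
$$\lim_{m\to\infty}\liminf_{q\to\infty}\frac{\mu^2nT}{mL^2}\,\mathcal E=\lim_{m\to\infty}\limsup_{q\to\infty}\frac{\mu^2nT}{mL^2}\,\mathcal E=\Gamma(s)^2.$$

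**Proof.** The variables $Z_m$ converge in law to $Z$ and have bounded fourth moments. Hence $\kappa_m(\tau_*)\to\kappa(\tau_*)$. Combine Theorems 1 and 2. ∎

*Corollary 2.* (Sharp Threshold). In the same iterated limit, one-sample algorithms attain the optimal error of unrestricted protocols, $2mL^2/(\mu^2n\rho q^2)$, if and only if $s^2\ge2/\pi$. Under (4), this threshold is
$$T\sim\frac{q^2\epsilon^2}{6\pi\log(1/\delta)}.$$

**Proof.** The stated error has normalized value $s^2$. It is a lower bound for all protocols by Theorem 1(ii), and Theorem 2 attains it when $T$ is large enough that $s^2\ge2/\pi$. The claim now follows from Corollary 1 and Lemma 1. ∎

*Remark 1.* Above the threshold, the optimal error is $12mL^2\log(1/\delta)/(\mu^2nq^2\epsilon^2)$. The leading term in the proof of Corollary 1 of Liu et al. (2022) is $8n$ times larger. In our limit, their bound can therefore be improved by exactly the factor $8n$ under their privacy accounting. Below the threshold, no one-sample algorithm has the effective noise level (1).

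*Remark 2.* The constants refer to Definition 2. We do not claim them for algorithms that are only $(\epsilon,\delta)$-DP. Theorem 2 is asymptotic, and its requirements on $m$ and $q$ have not been optimized.

## 4. COMPARISON WITH GAUSSIAN PERTURBATION

*Proposition 1.* Suppose Assumption 2 holds. If private DDA with Gaussian noise of variance $\sigma^2$ is $(\rho,\omega)$-private for all linear $L$-Lipschitz losses, then
$$\liminf_{q\to\infty}\frac{\sigma^2}{L^2}\ge\frac4{\log(1+4/s^2)}>s^2.$$

**Proof.** Fix a unit vector $e$. Let all records of node 1 have gradient $-Le$, and form a neighbor by changing one gradient to $Le$. The transcript determines the noisy gradients of node 1, which are independent over time. Each has chi-square divergence $(e^{4L^2/\sigma^2}-1)/q^2$ between the two datasets. Privacy at order 2 requires
$$T\log\Big(1+\frac{e^{4L^2/\sigma^2}-1}{q^2}\Big)\le2\rho.$$
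Thus $e^{4L^2/\sigma^2}-1\le4/s^2+o(1)$. ∎

This form of the Gaussian privacy cost is well known (Bu et al., 2020). Table 1 compares it with (2). The ratio of the Gaussian bound to the optimum is about 3.16 at the threshold and tends to 8 as $s\to0$.

**Table 1.** Noise variance per coordinate, in units of $L^2$.

| Prescribed by (1), $s^2$ | 2 | 0.637 | 0.184 | 0.025 |
|---|---|---|---|---|
| Optimal, $\Gamma(s)^2$ | 2 | 0.637 | 0.276 | 0.139 |
| Gaussian, at least | 3.64 | 2.01 | 1.28 | 0.787 |

Calibration (1) can also violate $(\epsilon,\delta)$-DP itself. Take the experimental parameters of Liu et al. (2022): $q=20000$, $\epsilon=1$, $\delta=0.01$, and three epochs, so $T=60000$. Then $\sigma_0^2<0.0083L^2$. Their ring of 20 nodes with weights $1/3$ has an invertible mixing matrix, so the dual states reveal the first $T-1$ noisy gradients of each node.

Use the two datasets from the proof of Proposition 1. Consider the event that one of these gradients at node 1 has a positive component along $e$. On the first dataset, its probability is at most $Te^{-L^2/(2\sigma_0^2)}<10^{-21}$. On the second, it exceeds $0.94$, because the changed record is sampled with probability above $0.95$. This contradicts $(1,0.01)$-DP.

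## REFERENCES

Amin, K., Joseph, M., and Mao, J. (2020). Pan-private uniformity testing. In *COLT*.

Asi, H., Feldman, V., and Talwar, K. (2022). Optimal algorithms for mean estimation under local differential privacy. In *ICML*.

Balle, B., Bell, J., Gascón, A., and Nissim, K. (2019). The privacy blanket of the shuffle model. In *CRYPTO*.

Bassily, R., Smith, A., and Thakurta, A. (2014). Private empirical risk minimization: Efficient algorithms and tight error bounds. In *FOCS*.

Bu, Z., Dong, J., Long, Q., and Su, W.J. (2020). Deep learning with Gaussian differential privacy. *Harvard Data Science Review*, 2(3).

Bun, M., Dwork, C., Rothblum, G.N., and Steinke, T. (2018). Composable and versatile privacy via truncated CDP. In *STOC*.

Burkholder, D.L. (1966). Martingale transforms. *Annals of Mathematical Statistics*, 37(6), 1494–1504.

Duchi, J.C., Bartlett, P.L., and Wainwright, M.J. (2012). Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22(2), 674–701.

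Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. (2015). Robust traceability from trace amounts. In *FOCS*.

Ertan, M.B. and van Dijk, M. (2026). Fundamental limitations of favorable privacy-utility guarantees for DP-SGD. arXiv:2601.10237.

Liu, C., Johansson, K.H., and Shi, Y. (2022). Private stochastic dual averaging for decentralized empirical risk minimization. *IFAC-PapersOnLine*, 55(13), 43–48.

Liu, C., Johansson, K.H., and Shi, Y. (2023). Distributed empirical risk minimization with differential privacy. arXiv:2302.10520.

Lowy, A. and Razaviyayn, M. (2023). Private federated learning without a trusted server: Optimal algorithms for convex losses. In *ICLR*.

Menart, M. and Nikolov, A. (2025). On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.

Mironov, I. (2017). Rényi differential privacy. In *CSF*.

Räisä, O., Jälkö, J., and Honkela, A. (2024). Subsampling is not magic: Why large batch sizes work for differentially private stochastic optimisation. arXiv:2402.03990.

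Yu, D., Zhang, H., Chen, W., and Liu, T.-Y. (2021). Do not let privacy overbill utility: Gradient embedding perturbation for private learning. In *ICLR*.

## Appendix A. PROOF OF THEOREM 1

Throughout, $C$ denotes an absolute constant, and $q$ is large enough that $\rho\le1/256$.

**The instance.** Choose $v_1,\dots,v_q$ of norm $\sqrt m$ whose empirical distribution converges to the uniform law on that sphere. By equicontinuity in $e$,
$$\hat\kappa(\tau)^2:=\sup_{\|e\|=1}\frac1q\sum_j(|\langle e,v_j\rangle|-\tau)_+^2\longrightarrow\kappa_m(\tau)^2.$$
Let $\xi_i^{(j)}=\theta_{ij}v_j$ with independent uniform signs $\theta_{ij}$, and let $l_i(x,\xi)=-L\langle\xi,x\rangle/\sqrt m$. With $N=nq$ and $S=\sum_{i,j}\xi_i^{(j)}$, we have
$$x^*=\frac{LS}{\mu N\sqrt m},\qquad\mathbb E\|S\|^2=Nm.$$
Expectations include the signs. It suffices to bound the average error of each node's output.

Let $P_\theta^t$ be the density of the transcript through round $t$. Privacy makes these laws mutually absolutely continuous as $\theta$ varies. Let $\Lambda_{ij}^t$ be the ratio of the density with $\theta_{ij}$ flipped to $P_\theta^t$. Given $\theta$, it is a martingale starting at 1. Write $\Lambda_{ij}$ for its final value, and define
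$$V=\frac12\sum_{i,j}\xi_i^{(j)}(1-\Lambda_{ij}).$$

*Lemma 4.* Every output $\hat x$ satisfies
$$\mathbb E\|\hat x-x^*\|^2\ge\frac{L^2}{\mu^2}\cdot\frac m{Nm+\mathbb E\|V\|^2}.\tag{A.1}$$

**Proof.** Put $\hat S=\mu N\sqrt m\,\hat x/L$, which we may assume is square integrable. Changing variables by flipping $\theta_{ij}$ gives
$$\mathbb E\langle\hat S,\xi_i^{(j)}\Lambda_{ij}\rangle=-\mathbb E\langle\hat S,\xi_i^{(j)}\rangle.$$
Hence $\mathbb E\langle\hat S,V\rangle=\mathbb E\langle\hat S,S\rangle$. Also $\mathbb E[V\mid\theta]=0$. Therefore
$$\mathbb E\langle\hat S-S,V-S\rangle=Nm,\qquad\mathbb E\|V-S\|^2=Nm+\mathbb E\|V\|^2.$$
Apply the Cauchy–Schwarz inequality. ∎

Given $\theta$ and the past, the messages of different nodes in one round are independent, because their private randomness is independent. The increment of $\Lambda_{ij}^t$ depends only on the past and node $i$'s message. Thus the contributions to $V$ from different rounds and nodes are orthogonal.

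Fix a node and drop its index. Write
$$\Delta_j^t=\Lambda_j^t-\Lambda_j^{t-1},\qquad Q_j=\sum_t(\Delta_j^t)^2,\qquad M_j=\min\{1,\max_t|\log\Lambda_j^t|\}.$$
For $j\ne l$, define $\Lambda_{jl}^t$ and $M_{jl}$ in the same way, with both signs $j$ and $l$ flipped.

*Lemma 5.* We have
$$\mathbb EQ_j\le e^{2\rho}-1,\qquad\mathbb EQ_j^2\le C\rho^2,\qquad\mathbb EM_j^2+\mathbb EM_{jl}^2\le C\sqrt\rho.$$

**Proof.** The first bound is privacy at order 2, since $\mathbb EQ_j=\mathbb E(\Lambda_j-1)^2$.

For the second, let $\ell=\log\Lambda_j$ and $b=1/(2\sqrt\rho)$, so that $8\le b\le\omega-1$. Privacy in both directions gives
$$\mathbb Ee^{b|\ell|}\le e^{b(b-1)\rho}+e^{b(b+1)\rho}\le3.$$
Since $(e^\ell-1)^4\le\ell^4e^{4|\ell|}\le Cb^{-4}e^{b|\ell|}$, we get $\mathbb E(\Lambda_j-1)^4\le C\rho^2$. Burkholder's (1966) inequality gives $\mathbb EQ_j^2\le C\,\mathbb E(\Lambda_j-1)^4$.

For the third, neighboring transcript laws have Kullback–Leibler divergence at most $\rho$. Pinsker's inequality and the triangle inequality give $\mathbb E|\Lambda-1|\le C\sqrt\rho$ for one or two flips. If $|\log\Lambda^t|\ge x$ with $x\le1$, then $|\Lambda^t-1|\ge x/2$. Doob's inequality now gives $\Pr[M\ge x]\le C\sqrt\rho/x$. Integrate against $2x\,dx$ on $(0,1]$. ∎

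The next lemma is the only place where the one-sample restriction is used.

*Lemma 6.* For a one-sample algorithm,
$$\Big(\sum_t\mathbb E\Big(\frac12\sum_j|\Delta_j^t|\Big)^2\Big)^{1/2}\le\sqrt T+C\big(\sqrt{q\rho}+q\rho^{5/8}\big).\tag{A.2}$$

**Proof.** Fix a round and its history. Let $k_j(y\mid\theta_j)$ be the joint density of selecting record $j$ and sending $y$. The message density is $p_\theta(y)=\sum_jk_j(y\mid\theta_j)$. With $A_j=k_j(y\mid-\theta_j)-k_j(y\mid\theta_j)$, we have
$$\Delta_j^t=\Lambda_j^{t-1}A_j/p_\theta.$$

The negative parts satisfy $\sum_j(A_j/p_\theta)_-\le1$, since $A_j\ge-k_j(y\mid\theta_j)$. Moreover,
$$(\Delta_j^t)_-=(A_j/p_\theta)_-+\big(1-1/\Lambda_j^{t-1}\big)(\Delta_j^t)_-\le(A_j/p_\theta)_-+M_j|\Delta_j^t|.$$
Using $|x|/2=x_-+x/2$, we obtain
$$\frac12\sum_j|\Delta_j^t|\le1+\sum_jM_j|\Delta_j^t|+\frac12\Big|\sum_j\Delta_j^t\Big|.\tag{A.3}$$

For the middle term, Cauchy–Schwarz, $M_j\le1$ and Lemma 5 give
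$$\sum_t\mathbb E\Big(\sum_jM_j|\Delta_j^t|\Big)^2\le q\sum_j\mathbb E[M_j^2Q_j]\le Cq^2\rho^{5/4}.\tag{A.4}$$

For the last term, we show that the cross terms nearly cancel. Fix $j\ne l$, and let $\theta^j$ and $\theta^l$ denote the flipped sign vectors. Integrating over the history and the message gives
$$\mathbb E[\Delta_j^t\Delta_l^t]=\mathbb E_\theta\!\int U_\theta A_jA_l,\qquad U_\theta=\frac{P_{\theta^j}^{t-1}P_{\theta^l}^{t-1}}{P_\theta^{t-1}\,p_\theta}.$$
Replacing $\theta$ by $\theta^j$ negates $A_j$ and preserves $A_l$. The integral therefore equals $\frac12\mathbb E_\theta\int(U_\theta-U_{\theta^j})A_jA_l$. Take absolute values, multiply and divide by $U_\theta+U_{\theta^j}$, and use the same symmetry again. This yields
$$\big|\mathbb E[\Delta_j^t\Delta_l^t]\big|\le\mathbb E\Big[|\Delta_j^t\Delta_l^t|\,\frac{|U_\theta-U_{\theta^j}|}{U_\theta+U_{\theta^j}}\Big].$$
The fraction is at most $\min\{1,|\log(U_{\theta^j}/U_\theta)|\}$, and
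$$\frac{U_{\theta^j}}{U_\theta}=\frac{\Lambda_{jl}^{t-1}}{\Lambda_l^{t-1}\Lambda_j^{t-1}\Lambda_j^t}.$$
So the fraction is at most $2M_j+M_l+M_{jl}$. Summing over $t$, Hölder's inequality and Lemma 5 give
$$\sum_t\big|\mathbb E[\Delta_j^t\Delta_l^t]\big|\le\mathbb E\Big[\sqrt{Q_jQ_l}\,(2M_j+M_l+M_{jl})\Big]\le C\rho^{5/4}.$$
Adding the diagonal terms,
$$\sum_t\mathbb E\Big(\sum_j\Delta_j^t\Big)^2\le C(q\rho+q^2\rho^{5/4}).\tag{A.5}$$
Apply Minkowski's inequality to (A.3), using (A.4) and (A.5). ∎

We can now prove Theorem 1. In round $t$, the fixed node contributes $-\frac12\sum_j\theta_jv_j\Delta_j^t$ to $V$. For any unit vector $e$, we have $|\langle e,v_j\rangle|\le\tau+(|\langle e,v_j\rangle|-\tau)_+$. The norm of the contribution is therefore at most
$$\frac\tau2\sum_j|\Delta_j^t|+\frac{\hat\kappa(\tau)\sqrt q}2\Big(\sum_j(\Delta_j^t)^2\Big)^{1/2}.$$
Orthogonality, Minkowski's inequality and Lemmas 5 and 6 yield
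$$\Big(\frac{\mathbb E\|V\|^2}n\Big)^{1/2}\le\tau\Big(\sqrt T+C\sqrt{q\rho}+Cq\rho^{5/8}\Big)+\frac{\hat\kappa(\tau)\,q}2\sqrt{e^{2\rho}-1}.$$

By Assumption 2, the right side is $\sqrt T\,(\tau+\kappa_m(\tau)/s+o(1))$, and $Nm=o(nT)$. Substitution in (A.1) proves (i).

For $\tau=0$, Lemma 6 is not needed, so the argument applies to every protocol. Since $\kappa_m(0)=1$, it gives $\mathbb E\|V\|^2\le(1+o(1))n\rho q^2/2$. This proves (ii). ∎

## Appendix B. PROOF OF LEMMA 2

Norms of functions are taken in $L^2(\mathcal N(0,I))$ unless marked otherwise. We choose $\gamma$, $\varphi$, $k$, $m_0$ and $B$ in this order.

**Properties of the randomizer.** Since $\varphi$ is odd,
$$\mathbb E[ZH(Z)]=a,\qquad\mathbb EH(Z)^2\le4\,\mathbb E\varphi_+^2\le2/s^2.$$
For unit vectors $z,z'$, nonnegativity of $\varphi_+$ gives $\|H_z-H_{z'}\|^2\le8\,\mathbb E\varphi_+^2\le4/s^2$. By convexity, the bound
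$$\|H_z-H_{z'}\|\le2/s\tag{B.1}$$
extends to the unit ball and to mixtures of these functions.

For standard Gaussians $Z,Z'$ with correlation $\vartheta$, the Hermite expansion of the centered function $H$ gives $|\mathbb E[H(Z)H(Z')]|\le|\vartheta|\,\mathbb EH^2$. Hence
$$|\langle H_z,H_{z'}\rangle|\le\frac2{s^2}|\langle z,z'\rangle|.\tag{B.2}$$

**Length and accuracy.** The routine uses at most $B+\gamma B+k+4m^4k^2$ iterations. This is at most $(1+2\gamma)B$ for large $B$.

Given $z$, a residual message has mean $(1-\gamma)az$. Its second moment is
$$m+(1-\gamma)\|z\|\,\mathbb E[(Z^2-1)H(Z)]\le m+2/s.$$
The output is thus unbiased for every outcome of the pilot. Its mean squared error is at most
$$\frac1B\Big(\frac{4k^2}\gamma+\frac{(m+2/s)\Gamma(s)^2}{(1-\gamma)^4}\Big).$$
For small $\gamma$, any fixed $k$, and large $m$, this proves (i) and (ii).

**The residuals are spread out.** The pilot gives $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le k^{-2}$. Put $\Sigma_0=(I-\Pi)\Sigma(I-\Pi)$. Since $\operatorname{tr}\Sigma\le1$, Weyl's inequality gives
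$$\|\Sigma_0\|_{\rm op}\le1/k+2\|\hat\Sigma-\Sigma\|_F.$$
Given the pilot, let $\bar H=\mathbb E_zH_z$, where $z$ is the residual of a uniformly sampled record. Independent residuals $z,z'$ satisfy $\mathbb E\langle z,z'\rangle^2=\|\Sigma_0\|_F^2\le\|\Sigma_0\|_{\rm op}$. By (B.2) and Jensen's inequality, averaging over the pilot gives
$$\mathbb E\|\bar H\|^2\le\frac2{s^2}\sqrt{3/k}.\tag{B.3}$$

**Privacy of one message.** Fix neighbors $D,D'$ and a pilot outcome. Under $D$, a residual message has density $1+(1-\gamma)\bar H\ge\gamma$. This density is at least $1-\gamma$ outside the set $\{\bar H<-\gamma\}$, whose Gaussian measure is at most $\|\bar H\|^2/\gamma^2$.

Changing one record changes the density by at most $2/(sq)$ in $L^2$, by (B.1), and by at most $2\|H\|_\infty/q$ pointwise. The chi-square divergence of this message therefore satisfies
$$q^2\chi^2\le\frac4{s^2(1-\gamma)}+\frac{4\|H\|_\infty^2\|\bar H\|^2}{\gamma^3}.$$
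By (B.3), we can choose $k$, independently of $m$ and the data, so that the last term has expectation at most $\gamma$ under $D$.

A sign report has outcome probabilities in $[1/4,3/4]$, which change by at most $1/(2q)$. Thus it has $q^2\chi^2\le2$. There are at most $2\gamma B$ such reports. For sufficiently small $\gamma$,
$$\sum_{\text{messages}}\mathbb E_D\chi^2\le\Big(1+\frac\eta2\Big)\frac{4B}{s^2q^2}.\tag{B.4}$$

**Privacy of the routine.** Each conditional likelihood ratio is $1+\mathcal O(1/q)$, uniformly over messages and data. Since $B$ is fixed, the same holds for the likelihood ratio $\mathcal L$ of $D'$ to $D$ for the whole routine. Orthogonality of its martingale increments gives
$$\mathbb E_D(\mathcal L-1)^2=(1+o(1))\sum_{\text{messages}}\mathbb E_D\chi^2.$$
Uniformly for $1<\alpha\le\omega=o(q)$, Taylor's theorem gives
$$\mathbb E_D\mathcal L^\alpha=1+(1+o(1))\frac{\alpha(\alpha-1)}2\,\mathbb E_D(\mathcal L-1)^2.$$
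Take logarithms, divide by $\alpha-1$, and use (B.4). This proves (iii). ∎

## Appendix C. PROOF OF LEMMA 3

Dividing the objective by $\mu$, we may assume $\mu=1$. We use the standard properties of Gaussian smoothing (Duchi et al., 2012). The function $f_r$ is convex, its gradient is $cr^2$-Lipschitz, and
$$f\le f_r\le f+\frac{L^2\sqrt m}{cr^2}.$$
Also $f_r\le f_{r-1}$ for $r\ge2$, because $\varrho\mapsto\mathbb Ef(x+\varrho\zeta)$ is convex and even.

Write $h=h_0+\|\cdot\|^2/2$ with $h_0$ convex. Choose $g^*\in\partial f(x^*)$ and $u^*\in\partial h_0(x^*)$ with $g^*+u^*+x^*=0$. Strong convexity of $h$ gives $\|x_0-x^*\|\le L$. Define
$$\psi_r(x)=f_r(x)-f(x^*)-\langle g^*,x-x^*\rangle\ge0,$$
and put
$$d_r=\nabla\psi_r(p_r),\qquad\nu_r=G_r-\nabla f_r(p_r),\qquad E_r=r(x_r-x^*),\qquad\Delta_r=E_r-E_{r-1}.$$

The optimality condition in (6) gives $\Delta_r=-d_r-\nu_r-(u_r-u^*)$ for some $u_r\in\partial h_0(x_r)$. Monotonicity of $\partial h_0$ then yields
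$$\|E_r\|^2-\|E_{r-1}\|^2\le-2r\langle d_r,x_r-x^*\rangle-2\langle\nu_r,E_{r-1}+\Delta_r\rangle-\|\Delta_r\|^2.\tag{C.1}$$

Since $y_r-p_r=\beta_r(x_r-x_{r-1})$, smoothness and convexity give
$$\psi_r(y_r)\le(1-\beta_r)\psi_r(y_{r-1})+\beta_r\psi_r(x^*)+\beta_r\langle d_r,x_r-x^*\rangle+\frac{c\beta_r^2}2\|r(x_r-x_{r-1})\|^2.$$
Note that $r(x_r-x_{r-1})=\Delta_r-(x_{r-1}-x^*)$. Multiplying by $r(r+1)$, we obtain
$$\begin{aligned}r(r+1)\psi_r(y_r)\le{}&r(r-1)\psi_{r-1}(y_{r-1})+\frac{2L^2\sqrt m}{cr}+2r\langle d_r,x_r-x^*\rangle\\&+4c\|\Delta_r\|^2+4c\|x_{r-1}-x^*\|^2,\end{aligned}\tag{C.2}$$
where the first term on the right is absent for $r=1$.

Let $\Phi_r=\|E_r\|^2+r(r+1)\psi_r(y_r)$ and $\Phi_0=0$. Add (C.1) and (C.2), and use
$$\mathbb E\langle\nu_r,E_{r-1}\rangle=0,\qquad-2\langle\nu_r,\Delta_r\rangle-(1-4c)\|\Delta_r\|^2\le\frac{\|\nu_r\|^2}{1-4c}.$$
The result is
$$\mathbb E\Phi_r\le\mathbb E\Phi_{r-1}+\frac v{1-4c}+\frac{2L^2\sqrt m}{cr}+4c\,\mathbb E\|x_{r-1}-x^*\|^2.$$

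The last term is at most $4cL^2$ for $r=1$, and at most $4c\,\mathbb E\Phi_{r-1}/(r-1)^2$ for $r\ge2$. Since $\prod_{j\ge1}(1+4c/j^2)\le e^{7c}$, unrolling the recursion gives
$$\mathbb E\Phi_R\le e^{7c}\Big(\frac{Rv}{1-4c}+\frac{3L^2\sqrt m\,(1+\log R)}c\Big).$$
Finally, $\Phi_R\ge R^2\|x_R-x^*\|^2$, which proves the lemma. ∎
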